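\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,bm,booktabs,tabularx}
\usepackage[colorlinks]{hyperref}

\DeclareMathOperator{\Tr}{Tr}
\newcommand{\E}{\mathbb{E}}
\newcommand{\I}{\mathbb{I}}
\newcommand{\F}{\mathrm{F}}
\newcommand{\op}{\mathrm{op}}
\newcommand{\sN}{\mathsf{N}}
\newcommand{\sR}{\mathsf{R}}
\newcommand{\Dtr}{D_{\mathrm{tr}}}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}

\begin{document}

\title{Why are warm bosonic Gaussian states classical to learn?\\ A short proof}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
How much thermal noise makes light as easy to learn as a classical random field? Chen, Mele, Mele and Preskill showed that $n$-mode Gaussian states with covariance $\Sigma\ge(\frac12+\nu)\I$ have single-copy sample complexity $\Theta(n^2\varepsilon^{-2}\min\{n,1+\nu^{-1}\})$ at trace distance $\varepsilon$, and that heterodyne detection attains it. We give a short, self-contained proof of this theorem for every $\nu>0$. Each half rests on an integration by parts.
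\begin{enumerate}
\item \emph{Lower bound.} We slightly heat a Haar-random half of the modes. An outcome with $m$ photons has a score of size $O(m)$, and integration by parts over the Haar measure turns this into the optimal bound for adaptive schemes. One calculation covers cold, intermediate and warm states.
\item \emph{Upper bound.} The state is a Gaussian mixture of coherent states. Gaussian integration by parts and Bessel's inequality give a two-sided trace-distance bound containing both terms of the minimum.
\end{enumerate}
The adaptive lower bound holds even if the spectrum of $\Sigma$ is known. One further lemma recovers the lower bound for measurements on $k$ copies.
\end{abstract}

\tableofcontents

\section{Introduction}

Faint light arrives as individual photons, whereas bright thermal light is well described by a random classical field. Learning theory offers a quantitative way to locate the boundary between the two pictures. A classical Gaussian distribution in $2n$ variables can be learned to total variation distance $\varepsilon$ from $O(n^2/\varepsilon^2)$ samples. The same number of copies suffices for an $n$-mode Gaussian state if they can be measured jointly~\cite{CFG26}. When the copies must be measured separately, the cost depends on the temperature.

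Chen, Mele, Mele and Preskill~\cite{CMMP26} determined this dependence. With at least $\nu$ thermal photons per mode, the overhead over the classical cost is $\min\{n,1+1/\nu\}$. Their proof takes about thirty pages and joins four arguments: two lower bounds, for $\nu\le1$ and $\nu>1$, and two upper bounds, one for each term of the minimum. The formula is much simpler than its derivation, which raises a question:
\begin{center}
\emph{Can the whole crossover be read off from one elementary lower bound\\ and one elementary upper bound?}
\end{center}
We show that it can. The proof occupies Secs.~\ref{sec:lower} and~\ref{sec:upper}. It uses textbook facts about Gaussian states and Gaussian random variables, and it imports no tomography bound, concentration inequality or random-matrix estimate.

\subsection{Background}

We follow the conventions of~\cite{CMMP26}; see~\cite{WPG12} for a review. The Hilbert space of $n$ modes is $\bigoplus_{m\ge0}\mathrm{Sym}^m(\mathbb C^n)$, where $m$ counts photons. The Gaussian state $\rho(\mu,\Sigma)$ has Wigner function $\mathcal N(\mu,\Sigma)$ on $\mathbb R^{2n}$, and the coherent states are $|x\rangle\langle x|=\rho(x,\frac12\I)$. A Gaussian state is \emph{passive} if it commutes with the photon number. Heterodyne detection of $\rho(\mu,\Sigma)$ returns a sample from $\mathcal N(\mu,\Sigma+\frac12\I)$.

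A \emph{$k$-copy scheme} works in rounds. In each round it applies an arbitrary POVM to at most $k$ fresh copies. The POVM and the number of copies may depend on earlier outcomes and on a random seed, and only classical information is kept between rounds. The scheme uses at most $N$ copies on every run. It \emph{$\varepsilon$-learns} a class if, for every $\rho$ in the class, its output state $\widehat\rho$ satisfies $\Dtr(\widehat\rho,\rho):=\frac12\|\widehat\rho-\rho\|_1\le\varepsilon$ with probability at least $2/3$. The output need not be Gaussian. \emph{Single-copy} means $k=1$.

\subsection{Results}

Our three main statements are numbered like their counterparts in~\cite{CMMP26}. All implied constants are universal.

\begin{theorem}[Single-copy lower bound]\label{th:single}
Let $n\ge2$, $\nu\ge1/n$ and $0<\varepsilon\le1/2000$. There is a class of passive Gaussian states, whose covariance matrices share one spectrum and satisfy $(\frac12+\nu)\I\le\Sigma\le(\frac12+2\nu)\I$, such that every adaptive single-copy scheme that $\varepsilon$-learns it has
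\[
N\ge10^{-9}\,\frac{n^2}{\varepsilon^2}\Bigl(1+\frac1\nu\Bigr).
\]
\end{theorem}

At $\nu=1/n$ this is the $\Omega(n^3/\varepsilon^2)$ bound for cold states of~\cite[Theorem~1]{CMMP26}. That theorem allows a known spectrum only for non-adaptive schemes, a restriction we do not need.

\begin{theorem}[$k$-copy lower bound]\label{th:block}
For every $k\ge1$, an adaptive $k$-copy scheme that $\varepsilon$-learns the class of Theorem~\ref{th:single} has
\[
N=\Omega\!\left(\frac{n^2}{\varepsilon^2}\Bigl(1+\min\Bigl\{\frac1\nu,\sqrt{\frac n{k\nu}}\Bigr\}\Bigr)\right).
\]
\end{theorem}

At $\nu=1/n$ this gives $\Omega(n^3/(\varepsilon^2\min\{\sqrt k,n\}))$, which is~\cite[Theorem~2]{CMMP26}. The rate at intermediate temperatures is due to Rubin~\cite[Theorem~2.22]{Rub26c}. Theorem~\ref{th:block} is not needed for our main target, the crossover theorem.

\begin{theorem}[The crossover; {\cite[Theorem~3]{CMMP26}}]\label{th:main}
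Let $n\ge2$, $\nu>0$ and $0<\varepsilon\le1/2000$. The smallest $N$ for which an adaptive single-copy scheme $\varepsilon$-learns all $n$-mode states $\rho(\mu,\Sigma)$ with $\Sigma\ge(\frac12+\nu)\I$ is
\[
N=\Theta\!\left(\frac{n^2}{\varepsilon^2}\min\Bigl\{n,\,1+\frac1\nu\Bigr\}\right).
\]
Non-adaptive heterodyne detection attains this rate, with no upper bound assumed on $\mu$ or $\Sigma$.
\end{theorem}

\subsection{Discussion}

The proof gives a brief explanation of the factor $1+1/\nu$. In the natural parametrization of passive states, the Fisher information that one measurement can extract, summed over all directions, is at most the mean square of the photon number. This is of order $n^2\nu^2$. To achieve the classical rate, each of the roughly $n^2$ directions would have to yield the photon-number variance $\nu(1+\nu)$. The ratio of the two totals is $1+1/\nu$.

Table~\ref{tab:compare} lists the steps that are replaced.

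\begin{table}[ht]
\centering\small
\renewcommand{\arraystretch}{1.25}
\begin{tabularx}{\textwidth}{@{}>{\raggedright\arraybackslash}p{0.2\textwidth}>{\raggedright\arraybackslash}X>{\raggedright\arraybackslash}p{0.27\textwidth}@{}}
\toprule
\textbf{Step}&\textbf{In~\cite{CMMP26}}&\textbf{Here}\\
\midrule
Lower bound, $\nu\le1$&Truncated GUE prior, Jacobian and volume estimates, log-Sobolev inequality, Schur polynomials&Score formula and integration by parts (Lemmas~\ref{le:score},~\ref{le:ibp})\\
Lower bound, $\nu>1$&Packing, Fano's inequality, Holevo's bound&The same two lemmas\\
Separation of states&Convolution coupling, L\'evy concentration function, Paley--Zygmund&One characteristic function (Lemma~\ref{le:sep})\\
Upper bound, $1+1/\nu$&Williamson form, resolvent integrals, Pinsker's inequality, covariance concentration&Bessel's inequality (Lemma~\ref{le:hess}) and Markov's inequality\\
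Upper bound, $n$&Quoted from~\cite{BMEM25}&The same argument\\
\bottomrule
\end{tabularx}
\caption{Ingredients of the two proofs of Theorem~\ref{th:main}.}\label{tab:compare}
\end{table}

\subsection{Related works}

\paragraph{Learning Gaussian states.}
Besides the theorem itself, we take three ideas from~\cite{CMMP26}. Our hard states are the two-temperature states of its non-adaptive and warm lower bounds. The fact that an $m$-photon log-likelihood has a Lipschitz constant proportional to $m$ appears in its Sec.~5.4, within a posterior anti-concentration argument modelled on~\cite{CHL23}. Counting the photons in a subspace of modes is the test behind its Lemma~12.

Rubin has since obtained the $k$-copy rate for cold states~\cite{Rub26b}, and rates for temperature profiles and for $k$-copy schemes at $1/n\le\nu\le1$~\cite[Theorems~2.6 and~2.22]{Rub26c}. These results go beyond Theorem~\ref{th:main}, and we claim no new rate. The latter two are proved, with related results, in Appendices~F and~H of~\cite{Rub26c}, which run to about a hundred pages. We have not compared individual steps with those appendices.

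\paragraph{Lower bounds from Fisher information.}
Combining a bound on the trace of the Fisher information with the van Trees inequality~\cite{GL95} goes back, in tomography, to Gill and Massar~\cite{GM00}. Fisher information also drives the recent adaptive lower bounds of~\cite{KLMR26,NZ26,Rub26a}. Our Lemma~\ref{le:score} is a bosonic version of the score formula of Keskin, Luo, Majid and Radzihovsky~\cite{KLMR26}, who trace it to Zhu and Hayashi~\cite{ZH18}.

The passage from Fisher information to sample complexity is shorter here. In~\cite{KLMR26} it uses a truncated Gaussian prior, a log-Sobolev inequality, a small-ball estimate and Fano's inequality. For fermions,~\cite{Rub26a} uses van Trees with a prior on a cube, after amplifying the success probability. The Haar prior needs neither truncation nor amplification. A van Trees inequality with a uniform prior on a group was developed by Wahl~\cite{Wah21} for classical principal subspace estimation, and Lemma~\ref{le:ibp} is an elementary instance of that idea.

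\paragraph{Trace-distance bounds.}
Differentiating a Gaussian state along a path of covariance matrices is the method of~\cite{BMM25,BMEM25}. Theorem~\ref{th:dist} below unites two known kinds of estimate. The loss of $\sqrt n$ relative to the classical distance appears in~\cite{BMEM25,CMF26}. The loss of $\sqrt{1+1/\nu}$ is~\cite[Theorem~7]{CMMP26}, proved there for ordered covariances under a gap condition on symplectic eigenvalues. Those bounds also cover states squeezed below the vacuum, which Theorem~\ref{th:main} excludes; we exploit this exclusion through the $P$ representation~\cite{Gla63,Sud63}. Bounding the Frobenius norm of a smoothed Hessian by a Lipschitz constant is a familiar step in Stein's method~\cite{CM08}.

\subsection{Outlook}

\paragraph{Entangled upper bounds.} We prove only the lower half of the $k$-copy rate. A comparably short proof of the matching upper bound of~\cite{Rub26c} would complete the picture.

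\paragraph{Structured families.} The lower bound uses little about the prior beyond its invariance under a compact group. It may therefore adapt to sensing problems in which a few hot modes are hidden in a thermal background.

\section{Technical Summary}

\subsection{Hiding a subspace of hotter modes}

Let $P$ be a random projector onto half of the modes. We put $\nu+\delta$ photons in each mode of its range and $\nu$ in each of the others, with $\delta\asymp\varepsilon\sqrt{\nu(1+\nu)/n}$. A successful learner finds a projector whose overlap with $P$ beats a random guess by $\Omega(n)$. The centered overlap is an eigenfunction of the Laplacian in $P$. Integrating by parts shows that such an advantage requires Fisher information $\Omega(n^3)$, while one copy supplies $O(n\varepsilon^2\nu/(1+\nu))$.

\subsection{Differentiating through coherent states}

If $\Sigma=\frac12\I+B$ with $B\ge\nu\I$, the expectation of an observable $T$ is the average of $f(x)=\langle x|T|x\rangle$ over $\mathcal N(\mu,B)$. Its derivative in $\Sigma$ is half the averaged Hessian $A$ of $f$. The only quantum input is that $f$ has bounded first and second derivatives when $T$ is bounded. The second-derivative bound gives $\|A\|_\F^2=O(n)$. The first-derivative bound, after an integration by parts, gives $\|A\|_\F^2=O(1/\nu)$. This is the source of the minimum in Theorem~\ref{th:main}.

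\section{Additional notations and preliminaries}\label{sec:pre}

We write $|\cdot|$ for the Euclidean norm, $\|\cdot\|_\F$ for the Frobenius norm, and $C$ for universal constants. We use the following standard facts.

\paragraph{Passive Gaussian states.}
In a thermal mode with mean photon number $x$, the photon count $K$ is geometric, with
\begin{equation}\label{eq:geom}
\operatorname{Var}K=x(1+x),\qquad \E z^K=\frac1{1+x(1-z)}.
\end{equation}
A passive state is determined by its occupation matrix $\sN_{ij}=\Tr(\rho\,\hat a_j^\dagger\hat a_i)$. In an eigenbasis of $\sN$ it is a product of thermal modes whose means are the eigenvalues of $\sN$. Adding $\frac12$ to these gives the eigenvalues of $\Sigma$. Reading the product in the Fock basis gives
\begin{equation}\label{eq:fug}
\rho=\det(\I-\sR)\bigoplus_{m\ge0}\sR^{\otimes m}\big|_{\mathrm{Sym}^m(\mathbb C^n)},\qquad \sR=\sN(\I+\sN)^{-1}.
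\end{equation}
The marginal on a subspace of modes is again passive, and its occupation matrix is the compression of $\sN$ to that subspace.

\paragraph{Mixtures of coherent states.}
For $B\ge0$, comparing Wigner functions gives the $P$ representation
\begin{equation}\label{eq:Prep}
\rho(\mu,\tfrac12\I+B)=\E\,|X\rangle\langle X|,\qquad X\sim\mathcal N(\mu,B).
\end{equation}

\paragraph{Relative norms.}
For $V>0$ put $|x|_V=|V^{-1/2}x|$ and $\|X\|_V=\|V^{-1/2}XV^{-1/2}\|_\F$. If $V\le cW$, then $\|W^{-1/2}V^{1/2}\|_\op^2\le c$, so
\begin{equation}\label{eq:mono}
|x|_W\le\sqrt c\,|x|_V,\qquad \|X\|_W\le c\,\|X\|_V.
\end{equation}

\section{Single-copy lower bound at every temperature}\label{sec:lower}

This section proves Theorem~\ref{th:single}. We allow a round to use $b$ copies, since this costs nothing and is needed in Sec.~\ref{sec:block}. For Theorems~\ref{th:single} and~\ref{th:main} one may read $b=1$ throughout.

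\subsection{Definitions}

Set
\[
s=\lfloor n/2\rfloor\ge\frac n3,\qquad \eta=1000\,\varepsilon\le\frac12,\qquad \delta=\eta\sqrt{\frac{\nu(1+\nu)}n},\qquad \nu'=\nu+\delta.
\]
Since $\nu\ge1/n$, we have $\delta^2/\nu^2\le\eta^2(n+1)/n\le1$, so $\nu'\le2\nu$. For each rank-$s$ orthogonal projector $P$ on $\mathbb C^n$, let $\rho_P$ be the passive state with occupation matrix
\[
\sN_P=\nu\I+\delta P.
\]
These states form the class of Theorem~\ref{th:single}. We draw $P$ from the unitarily invariant (Haar) distribution. By~\eqref{eq:geom} and $n\nu'\ge1$, the total photon number $m$ of $b$ copies satisfies
\begin{equation}\label{eq:m2}
\E m^2\le bn\nu'(1+\nu')+(bn\nu')^2\le3(bn\nu')^2\le12(bn\nu)^2.
\end{equation}

\paragraph{Gradients.} Fix an orthonormal basis $(H_a)$ of the Hermitian $n\times n$ matrices, and define
\[
\partial_af(P)=\frac{d}{dt}\Big|_{t=0}f(e^{itH_a}Pe^{-itH_a}),\qquad \nabla f=\sum_a(\partial_af)H_a.
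\]
For Hermitian $X$ we have
\begin{equation}\label{eq:comm}
\sum_a\Tr\bigl(X\,i[H_a,P]\bigr)H_a=i[P,X],\qquad \|[P,X]\|_\F\le\|X\|_\F.
\end{equation}
The identity is cyclicity of the trace. The inequality holds because $[P,X]$ consists, up to sign, of the two off-diagonal blocks of $X$ with respect to $P$.

\paragraph{Likelihoods.} Every $\rho_P$ commutes with the photon number. We may therefore count the photons in each copy before it is measured, and add the counts to the outcome, without changing the behavior of the scheme. Given the counts, with total $m$, the $b$ copies lie in a subspace $\bigotimes_c\mathrm{Sym}^{m_c}(\mathbb C^n)$ of $(\mathbb C^n)^{\otimes m}$. On this finite-dimensional space any POVM has a density $M_y\ge0$, with $\Tr M_y=1$, relative to its trace measure. By~\eqref{eq:fug}, the outcome $y$ has density
\begin{equation}\label{eq:lik}
p_P(y)=\Tr(M_y\rho_P^{\otimes b})=\det(\I-\sR_P)^b\,\Tr(M_y\sR_P^{\otimes m}).
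\end{equation}
This is smooth and positive in $P$, and the determinant does not depend on $P$. The full transcript $\bm y$, including the seed, has a density $L_P(\bm y)$ relative to a measure independent of $P$. It is a product with one factor~\eqref{eq:lik} for each round. The average Fisher information of the scheme is
\[
J=\E_{P,\bm y}\|\nabla\log L_P(\bm y)\|_\F^2 .
\]

\subsection{The information supplied by one measurement}

Fix $P$ and the outcomes of the earlier rounds, and write $\sigma=\rho_P^{\otimes b}$. To an outcome $y$ with $m$ photons associate the state
\[
\omega=\sigma^{1/2}M_y\sigma^{1/2}/p_P(y)
\]
on $(\mathbb C^n)^{\otimes m}$, and let $\gamma$ be the sum of its $m$ one-photon marginals. Thus $\gamma\ge0$ and $\Tr\gamma=m$. Equivalently, $\gamma$ is the occupation matrix of $\omega$, summed over the $b$ copies. Completeness of the POVM gives
\begin{equation}\label{eq:mean}
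\E_y\,\omega=\sigma,\qquad \E_y\,\gamma=b\,\sN_P.
\end{equation}

\begin{lemma}[Score formula]\label{le:score}
Let $\theta^2=\eta^2/(n\nu'(1+\nu'))$ with $\theta>0$. Then $\nabla\log p_P(y)=i\theta[P,\gamma]$. If $\gamma_t$ denotes the matrix belonging to round $t$, every adaptive scheme satisfies
\begin{equation}\label{eq:chain}
J=\theta^2\,\E\sum_t\|[P,\gamma_t]\|_\F^2 .
\end{equation}
\end{lemma}

\begin{proof}
We have $\sR_P=r\I+(r'-r)P$, where $r=\nu/(1+\nu)$ and $r'=\nu'/(1+\nu')$, and
\[
\frac{r'-r}{\sqrt{rr'}}=\frac{\delta}{\sqrt{\nu(1+\nu)\nu'(1+\nu')}}=\theta .
\]
The commutator $[H_a,P]$ has only off-diagonal blocks. Hence
\[
\partial_a\sR_P=(r'-r)\,i[H_a,P]=\sR_P^{1/2}X_a\sR_P^{1/2},\qquad X_a=i\theta[H_a,P].
\]
Applying the product rule to $\sR_P^{\otimes m}$ in~\eqref{eq:lik} gives $\partial_a\log p_P(y)=\Tr(\gamma X_a)$. The first claim now follows from~\eqref{eq:comm}.

By~\eqref{eq:mean}, the score of a round has conditional mean $i\theta b[P,\sN_P]=0$ given $P$ and the past. The scores of different rounds are therefore orthogonal in $L^2$. Their sum is $\nabla\log L_P$, which proves~\eqref{eq:chain}.
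\end{proof}

\subsection{The information required for learning}

\begin{lemma}[Integration by parts]\label{le:ibp}
For every rank-$s$ projector $\widehat P$ computed from the transcript,
\[
\E\Tr(P\widehat P)\le\frac{s^2}n+\frac{\sqrt{sJ}}{2n}.
\]
\end{lemma}

\begin{proof}
Fix a transcript $\bm y$, and with it $\widehat P$. Let $g(P)=\Tr(P\widehat P)-s^2/n$. By~\eqref{eq:comm}, $\|\nabla g\|_\F\le\sqrt s$. The completeness relation $\sum_aH_aXH_a=(\Tr X)\I$ gives $\sum_a[H_a,[H_a,P]]=2nP-2s\I$, and so
\[
\sum_a\partial_a^2g=-2n\,g .
\]
By Haar invariance, $\E_P\,\partial_a(L_P\,\partial_ag)=0$. Summing over $a$ yields
\[
2n\,\E_P[g\,L_P]=\E_P\Tr(\nabla g\,\nabla L_P)\le\sqrt s\;\E_P\bigl[L_P\,\|\nabla\log L_P\|_\F\bigr].
\]
Integrate over $\bm y$. The left side becomes $2n(\E\Tr(P\widehat P)-s^2/n)$, and the right side is at most $\sqrt{sJ}$ by Cauchy--Schwarz.
\end{proof}

It remains to show that learning $\rho_P$ reveals most of $P$.

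\begin{lemma}[Separation]\label{le:sep}
For rank-$s$ projectors $P$ and $Q$,
\[
\|\rho_P-\rho_Q\|_1\ge\frac\eta{8n}\bigl(s-\Tr(PQ)\bigr).
\]
\end{lemma}

\begin{proof}
Put $d=s-\Tr(PQ)$ and $t=(n\nu'(1+\nu'))^{-1/2}$. Then $t\le1$ and $\eta/(2n)\le t\delta\le\eta/n$. Let $\hat K$ count the photons in the range of $P$. The compression of $\sN_Q$ to this range has eigenvalues $x_1,\dots,x_s\in[\nu,\nu']$ with $\sum_j(\nu'-x_j)=\delta d$. By~\eqref{eq:geom},
\[
z_Q:=\Tr(\rho_Qe^{it\hat K})=\prod_{j=1}^s\phi(x_j),\qquad z_P:=\Tr(\rho_Pe^{it\hat K})=\phi(\nu')^s,
\]
where $\phi(x)=(1+x(1-e^{it}))^{-1}$. For $0\le x\le\nu'$, direct calculation gives
\[
1\le|\phi(x)|^{-2}=1+2x(1+x)(1-\cos t)\le1+\frac1n,\qquad
\frac d{dx}\arg\phi(x)=|\phi(x)|^2\sin t\in\Bigl[\frac t2,\,t\Bigr].
\]
Here we used $n\ge2$ and $\sin t\ge\frac56t$ on $[0,1]$. The first estimate gives $|z_P|\ge e^{-1/4}\ge\frac34$. The second shows that the arguments of $z_P$ and $z_Q$ differ by an angle $\Phi\in[t\delta d/2,\,t\delta d]$, so that $\eta d/(4n)\le\Phi\le1$. Since $e^{it\hat K}$ is unitary,
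\[
\|\rho_P-\rho_Q\|_1\ge|z_P-z_Q|\ge|z_P|\sin\Phi\ge\frac\Phi2\ge\frac{\eta d}{8n}.\qedhere
\]
\end{proof}

\subsection{Putting everything together}

\begin{proof}[Proof of Theorem~\ref{th:single}]
Given the output $\widehat\rho$, let $\widehat P$ minimize $\|\widehat\rho-\rho_Q\|_1$ over the compact set of rank-$s$ projectors $Q$. With probability at least $2/3$ we have $\|\rho_P-\rho_{\widehat P}\|_1\le4\varepsilon$. On this event Lemma~\ref{le:sep} gives $s-\Tr(P\widehat P)\le0.032\,n\le s/10$. The overlap is never negative, so $\E\Tr(P\widehat P)\ge\frac23\cdot\frac9{10}s=\frac35s$. As $s^2/n\le s/2$, Lemma~\ref{le:ibp} implies
\begin{equation}\label{eq:need}
J\ge\frac{n^2s}{25}\ge\frac{n^3}{75}.
\end{equation}
So far we have not used the number of copies per round. For a single-copy scheme, we combine $\|[P,\gamma]\|_\F\le\|\gamma\|_\F\le\Tr\gamma=m$ with~\eqref{eq:m2} and~\eqref{eq:chain} to get
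\[
J\le12N\theta^2n^2\nu^2\le12Nn\eta^2\,\frac\nu{1+\nu}.
\]
Hence $N\ge n^2(1+1/\nu)/(900\eta^2)$, and $\eta=1000\,\varepsilon$ gives the claim.
\end{proof}

\section{$k$-copy lower bound}\label{sec:block}

For rounds with many copies, the estimate $\|\gamma\|_\F\le m$ is wasteful. In finite dimensions it is improved using Schur--Weyl duality~\cite{CLL24,KLMR26}. We use a factorial moment instead, in analogy with the first-moment bound for longest increasing subsequences~\cite{Ham72}. We need one standard identity~\cite{Har13}: for a uniformly random unit vector $u\in\mathbb C^n$, the operator $\binom{n+\ell-1}\ell\E_u(uu^\dagger)^{\otimes\ell}$ is the projector onto $\mathrm{Sym}^\ell(\mathbb C^n)$.

\begin{lemma}[Information in one block]\label{le:block}
For every $P$ and every measurement on $b$ copies of $\rho_P$:
\begin{enumerate}
\item[(a)] $\E_y\|[P,\gamma]\|_\F^2\le bn^2\nu'(1+\nu')$;
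\item[(b)] if $\nu\le1$ and $b\nu\le n$, then $\E_y\|\gamma\|_\F^2\le Cbn\nu\,(n\nu+\sqrt{bn\nu})$.
\end{enumerate}
\end{lemma}

\begin{proof}
(a) Work in an eigenbasis of $P$, and let $\nu_i\le\nu'$ be the mean occupation of mode $i$. Only entries $\gamma_{ij}$ with $i\ne j$ contribute to $[P,\gamma]$. We have $\gamma_{ij}=\Tr(\omega G)$ for $G=\sum_{c=1}^b\hat a_{j,c}^\dagger\hat a_{i,c}$, where $c$ labels the copy. Cauchy--Schwarz and~\eqref{eq:mean} give
\[
\E_y|\gamma_{ij}|^2\le\Tr(\sigma G^\dagger G)=b\,\nu_i(1+\nu_j).
\]
Summing over $i\neq j$ proves (a).

(b) Let $\lambda=\|\gamma\|_\op$, so that $\|\gamma\|_\F^2\le m\lambda$. For a unit vector $v$, let $\hat n_v$ count the photons in mode $v$ over all $b$ copies. On $(\mathbb C^n)^{\otimes m}$ it is a sum of $m$ commuting projectors $vv^\dagger$, one on each factor. Thus $\binom{\hat n_v}\ell$ is the sum of $(vv^\dagger)^{\otimes\ell}$ over all sets of $\ell$ factors. Each term is dominated by the symmetric projector on those factors. Therefore, for every $v$,
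\[
\binom{\hat n_v}\ell\le W:=\binom{n+\ell-1}\ell\,\E_u\binom{\hat n_u}\ell .
\]
Take $v$ to be a top eigenvector of $\gamma$, so that $\lambda=\Tr(\omega\hat n_v)$. The function $(x-\ell)_+^\ell$ is convex and is at most $\ell!\binom x\ell$ on the nonnegative integers. Jensen's inequality gives $(\lambda-\ell)_+^\ell\le\ell!\Tr(\omega W)$.

The operator $W$ does not depend on the outcome, so we can average using~\eqref{eq:mean}. In the state $\sigma$, the count $\hat n_u$ is a sum of $b$ independent geometric variables with a common mean $x\le\nu'$. By~\eqref{eq:geom}, $\E(1+z)^{\hat n_u}=(1-xz)^{-b}$ for small $z$, whence $\E\binom{\hat n_u}\ell=\binom{b+\ell-1}\ell x^\ell$. With $\ell!\ge(\ell/e)^\ell$ we obtain
\[
\E_y(\lambda-\ell)_+^\ell\le\ell!\binom{n+\ell-1}\ell\binom{b+\ell-1}\ell(\nu')^\ell
\le\Bigl(\frac{2e\nu(n+\ell)(b+\ell)}\ell\Bigr)^{\ell}.
\]
Choose $\ell=\lceil2\sqrt{bn\nu}\rceil\ge2$. Since $\nu\le1$ and $b\nu\le\sqrt{bn\nu}$,
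\[
(\E_y\lambda^2)^{1/2}\le\ell+2e\nu\Bigl(\frac{nb}\ell+n+b+\ell\Bigr)\le C\bigl(n\nu+\sqrt{bn\nu}\bigr).
\]
Cauchy--Schwarz applied to $\E_y[m\lambda]$, together with~\eqref{eq:m2}, proves (b).
\end{proof}

\begin{proof}[Proof of Theorem~\ref{th:block}]
The bound~\eqref{eq:need} holds for every successful scheme, and the block sizes sum to at most $N$. Inserting Lemma~\ref{le:block}(a) into~\eqref{eq:chain}, conditionally on the past in each round, gives $J\le Nn\eta^2$. Thus $N=\Omega(n^2/\varepsilon^2)$ for every $k$. This is the claim if $\nu>1$ or $k\nu>n$.

Otherwise part (b) applies to every block. As $\theta^2\le\eta^2/(n\nu)$, it gives $J\le CN\eta^2(n\nu+\sqrt{kn\nu})$. Comparing with~\eqref{eq:need} yields $N=\Omega(n^2\varepsilon^{-2}\min\{1/\nu,\sqrt{n/(k\nu)}\})$, and the minimum is at least $1$ in this case.
\end{proof}

\section{Upper bound at every temperature}\label{sec:upper}

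In this section $\nu>0$ is arbitrary, and $\kappa=\min\{n,1+1/\nu\}\ge1$.

\subsection{A two-sided trace-distance bound}

\begin{theorem}\label{th:dist}
Let $\Sigma,\Sigma'\ge(\frac12+\nu)\I$ and put $V=\Sigma+\frac12\I$. For all $\mu,\mu'\in\mathbb R^{2n}$,
\[
\Dtr\bigl(\rho(\mu,\Sigma),\rho(\mu',\Sigma')\bigr)\le2\,|\mu'-\mu|_V+3\sqrt\kappa\,\|\Sigma'-\Sigma\|_V .
\]
\end{theorem}

Fix a Hermitian operator $T$ with $\|T\|_\op\le1$, and consider the smooth function $f(x)=\langle x|T|x\rangle$ on $\mathbb R^{2n}$. It satisfies
\begin{equation}\label{eq:husimi}
|f|\le1,\qquad|\nabla f|\le\sqrt2,\qquad\|\nabla^2f\|_\op\le3,
\end{equation}
where $\nabla$ is now the Euclidean gradient. Indeed, for a unit vector $u$ we have $f(x+tu)=\langle\psi_t|T|\psi_t\rangle$ with $\psi_t=\hat D_xe^{-it\hat p}|0\rangle$. Here $\hat D_x$ is the displacement unitary, and $\hat p$ is the quadrature that generates translations along $u$. In the vacuum $\hat p$ has law $\mathcal N(0,\frac12)$, so $\|\dot\psi_t\|^2=\frac12$ and $\|\ddot\psi_t\|^2=\frac34$. The first derivative in $t$ is thus bounded by $2\|\dot\psi_t\|=\sqrt2$, and the second by $2\|\ddot\psi_t\|+2\|\dot\psi_t\|^2=\sqrt3+1$.

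The rest of the argument is classical.

\begin{lemma}[Averaged derivatives]\label{le:hess}
Let $X\sim\mathcal N(\mu,B)$ with $B\ge\nu\I$. Put $V=\I+B$, $w=\E\nabla f(X)$ and $A=\E\nabla^2f(X)$. Then
\[
|V^{1/2}w|^2\le3,\qquad\|V^{1/2}AV^{1/2}\|_\F^2\le24\kappa .
\]
\end{lemma}

\begin{proof}
Write $X=\mu+B^{1/2}Z$ with $Z$ standard Gaussian. Gaussian integration by parts gives
\[
B^{1/2}w=\E[Zf(X)],\qquad B^{1/2}A=\E[Z\,\nabla f(X)^T],\qquad B^{1/2}AB^{1/2}=\E[(ZZ^T-\I)f(X)].
\]
The variables $Z_i$, $Z_iZ_j$ for $i<j$, and $(Z_i^2-1)/\sqrt2$ are orthonormal. By Bessel's inequality and~\eqref{eq:husimi},
\[
|B^{1/2}w|^2\le\E f^2\le1,\qquad\|B^{1/2}A\|_\F^2\le\E|\nabla f|^2\le2,\qquad\|B^{1/2}AB^{1/2}\|_\F^2\le2\,\E f^2\le2 .
\]
There are now two ways to bound $A$ itself:
\[
\|A\|_\F^2\le2n\|A\|_\op^2\le18n,\qquad\|A\|_\F^2\le\frac1\nu\|B^{1/2}A\|_\F^2\le\frac2\nu .
\]
Expanding $V=\I+B$, we get $|V^{1/2}w|^2=|w|^2+|B^{1/2}w|^2\le3$ and
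\[
\|V^{1/2}AV^{1/2}\|_\F^2=\|A\|_\F^2+2\|B^{1/2}A\|_\F^2+\|B^{1/2}AB^{1/2}\|_\F^2\le\min\Bigl\{18n,\frac2\nu\Bigr\}+6\le24\kappa .\qedhere
\]
\end{proof}

\begin{proof}[Proof of Theorem~\ref{th:dist}]
Put $h=\mu'-\mu$ and $\Delta=\Sigma'-\Sigma$. We may assume $\|\Delta\|_V\le\frac12$, since otherwise the claimed bound exceeds $1$. For $t\in[0,1]$ let $B_t=\Sigma+t\Delta-\frac12\I$ and $V_t=\I+B_t$. Then $B_t\ge\nu\I$ and $V_t=V+t\Delta\ge V/2$. By~\eqref{eq:Prep},
\[
F(t):=\Tr\bigl[T\rho(\mu+th,\Sigma+t\Delta)\bigr]=\E f(X_t),\qquad X_t\sim\mathcal N(\mu+th,B_t).
\]
Let $w_t$ and $A_t$ be the corresponding averaged gradient and Hessian. The heat equation for the Gaussian density gives $F'(t)=w_t\cdot h+\frac12\Tr(A_t\Delta)$. By Cauchy--Schwarz, Lemma~\ref{le:hess} and~\eqref{eq:mono},
\[
|F'(t)|\le\sqrt3\,|h|_{V_t}+\sqrt{6\kappa}\,\|\Delta\|_{V_t}\le\sqrt6\,|h|_V+2\sqrt{6\kappa}\,\|\Delta\|_V .
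\]
The trace distance equals $\frac12\sup_T|F(1)-F(0)|$, and the theorem follows.
\end{proof}

\subsection{Heterodyne tomography and sample complexity}

\begin{theorem}\label{th:het}
For $0<\varepsilon\le1$, heterodyne detection on $N\ge1+55^2n^2\kappa/\varepsilon^2$ copies $\varepsilon$-learns all states $\rho(\mu,\Sigma)$ with $\Sigma\ge(\frac12+\nu)\I$.
\end{theorem}

\begin{proof}
The outcomes are independent samples from $\mathcal N(\mu,V)$, where $V=\Sigma+\frac12\I\ge(1+\nu)\I$. Let $\widehat\mu$ be their mean and $\widehat V$ their unbiased sample covariance. Form $\widetilde V$ by raising every eigenvalue of $\widehat V$ that is below $1+\nu$ to $1+\nu$. The output is $\rho(\widehat\mu,\widetilde V-\frac12\I)$, which is always a state in the class.

The matrix $V^{-1/2}\widehat VV^{-1/2}$ is distributed as an average of $N-1$ independent copies of $ZZ^T$, with $Z$ standard Gaussian in $\mathbb R^{2n}$. Hence
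\[
\E|\widehat\mu-\mu|_V^2+\E\|\widehat V-V\|_V^2=\frac{2n}N+\frac{2n(2n+1)}{N-1}\le\frac{8n^2}{N-1}.
\]
By Markov's inequality, with probability at least $2/3$ both $|\widehat\mu-\mu|_V$ and $\|\widehat V-V\|_V$ are at most
\[
\zeta:=\frac{5n}{\sqrt{N-1}}\le\frac{\varepsilon}{11\sqrt\kappa}.
\]
On this event $\frac12V\le\widehat V\le\frac32V$.

In an eigenbasis of $\widehat V$, the squared norm $\|\cdot\|_{\widehat V}^2$ is a weighted sum of squared entries. Passing from $\widehat V$ to $\widetilde V$ changes only diagonal entries, and it moves them closer to those of $V$, which are at least $1+\nu$. With~\eqref{eq:mono}, this gives
\[
\|\widetilde V-V\|_V\le\tfrac32\|\widetilde V-V\|_{\widehat V}\le\tfrac32\|\widehat V-V\|_{\widehat V}\le3\zeta .
\]
By Theorem~\ref{th:dist}, the error is at most $2\zeta+9\sqrt\kappa\,\zeta\le\varepsilon$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{th:main}]
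Theorem~\ref{th:het} is the upper bound. For the lower bound, apply Theorem~\ref{th:single} with $\bar\nu=\max\{\nu,1/n\}$ in place of $\nu$. Its states satisfy $\Sigma\ge(\frac12+\nu)\I$, and $1+1/\bar\nu\ge\min\{n,1+1/\nu\}$.
\end{proof}

\end{document}
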